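\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,indentfirst}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Et}{E^{\mathcal F_t}}
\newcommand{\R}{\mathbb R}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Sharp Integrability Thresholds for Anticipated Backward Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: Well-posedness and the maximum principle for backward systems anticipated through a measure are known for square-integrable data. We study how far this assumption can be lowered for Lipschitz generators on a finite horizon $T$. The answer depends on the finite measure $\nu$ that bounds the dependence on present and future values of $Z$, and it is expressed by a deterministic control problem with delay. For every $\nu$ we obtain a necessary and a sufficient integrability weight for solvability of all such equations, and the logarithms of the two weights are asymptotically equal. We find the exact class when $\nu([0,t])=O(\sqrt t)$, and when $\nu([0,t])=\gamma t^s(1+O(t))/\Gamma(1+s)$ with $0\le s\le1$. In the second case it is $L\exp((2\gamma^2T^{1+2s}\log L)^{1/(2+2s)})$. When $\nu$ is a point mass at $\delta>0$, it is $L(\log L)^{(\lceil T/\delta\rceil-1)/2}$. The solutions we construct are unique among limits of square-integrable solutions and are Lipschitz in the data. The necessary maximum principle extends to them when the cost involves only those $Z$-arguments that occur in the generator.

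\section{Introduction}

Anticipated Backward Stochastic Differential Equations (ABSDEs) were introduced by Peng and Yang \cite{PY} as the duals of stochastic delay equations. They serve as adjoint equations in control problems with memory (see, e.g., \cite{OSZ}), and also as state equations. Cheng and Yang \cite{CY} allowed the anticipation window to be unbounded. Cheng \cite{C} then proved well-posedness and a Stochastic Maximum Principle (SMP) for the controlled system
\begin{equation}\label{system}
\left\{\begin{aligned}
-dY(t)&=f\big(t,Y(t),Y_a(t),Z(t),Z_a(t),v(t),v_d(t)\big)dt-Z(t)dW(t),&&t\in[0,T];\\
Y(t)&=\xi(t),\quad Z(t)=\eta(t),&&t\ge T,
\end{aligned}\right.
\end{equation}
where
\[
Z_a(t)=\Et\int_0^{\infty}\phi(t,t+\theta)Z(t+\theta)\alpha(d\theta),\qquad
v_d(t)=\int_0^\infty\phi(t-\theta,t)v(t-\theta)\alpha(d\theta),
\]
and $Y_a$ is defined like $Z_a$. The measure $\alpha$ covers point-wise and moving-average anticipation at once. The data in \cite{C,CY}, and in the infinite-dimensional sequel \cite{C2}, are square integrable. The estimate in \cite{C} uses only the total variation of $\alpha$, so it does not distinguish the two kinds of anticipation.

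Without anticipation, the limits of the theory are well understood. Data in $L^q$ with $q>1$ suffice \cite{BDHPS}. For scalar generators growing like $\gamma|z|$, Hu and Tang \cite{HT} proved existence for data in $L\exp(c\sqrt{2\log L})$ when $c>\gamma\sqrt T$. They also showed that neither $c<\gamma\sqrt T$ nor $L\log L$ is enough. Buckdahn, Hu and Tang \cite{BHT} proved uniqueness, and Fan and Hu \cite{FH} settled the critical case $c=\gamma\sqrt T$; see also \cite{FHT}.

These arguments use comparison theorems, exponential densities, or test functions of the current state. Such tools are not available when the generator reads future values of $Z$, since the adjoint process then has memory and can change sign. To our knowledge, the corresponding threshold has not been determined in the literature.

We show that it is governed by the function
\begin{equation}\label{Phi-intro}
\Phi(r)=\sup\Big\{x(T):\ x'(t)=h(t)\int_{[0,t]}x(t-\theta)\nu(d\theta),\ \ x(0)=1,\ \ h\ge0,\ \ \|h\|_{L^2(0,T)}\le r\Big\},
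\end{equation}
where $\nu$ is the Lipschitz measure of the generator in $Z$. The relevant condition on the terminal value is $E[|\xi|\Phi(\sqrt{2\log^+|\xi|})]<\infty$. Our results fall into three groups.

\begin{itemize}
\item \textbf{A lower bound for every measure}: If a weight does not dominate a positive multiple of $\Phi$, its class contains a terminal value for which a scalar Lipschitz ABSDE has no solution. For the same terminal value, the square-integrable approximations of a linear equation of the form \eqref{system} diverge.

\item \textbf{An upper bound for every measure}: The weight $\Phi(r+2\sqrt{\log\Phi(r)})$ gives existence and stability in every dimension. The weight $\Phi$ itself suffices under either of the hypotheses (H3.1) and (H3.2) on the behaviour of $\nu$ near $0$. Uniqueness is understood among limits of square-integrable solutions; it can fail among all integrable solutions.

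\item \textbf{Explicit classes and the SMP}: For generators that do not depend on the present value of $Z$, a point-wise lag $\delta$ gives $L(\log L)^{(\lceil T/\delta\rceil-1)/2}$, and a uniform or exponential moving average of strength $\gamma$ gives $L\exp((2\gamma^2T^3\log L)^{1/4})$. If $\nu(\{0\})>0$, the critical class of Fan and Hu remains sufficient if and only if $\nu((0,t])=O(t)$. The necessary SMP of \cite{C} extends to these classes for costs that involve only the $Z$-arguments of the generator.
\end{itemize}

The duality we use is that of \cite{PY,C}, and the idea of reading integrability conditions from the tails of dual processes comes from \cite{HT}. The control problem \eqref{Phi-intro} is the skeleton familiar from small-noise large deviations, treated for delay equations by Mohammed and Zhang \cite{MZ}. It plays the same role in Borell's tail estimate for a fixed Wiener chaos \cite{B}. Here the noise is not small, infinitely many chaoses may contribute, and the estimate must be uniform over adapted coefficients. The main step is such an estimate, Lemma \ref{upper}.

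Section \ref{s2} fixes the class of equations and the spaces of data. Section \ref{s3} proves the necessary and the sufficient conditions. Section \ref{s4} computes the classes for the usual types of anticipation and treats the SMP.

\section{Preliminary}\label{s2}

Let $W=(W^1,\dots,W^n)$ be a Brownian motion with augmented natural filtration $(\mathcal F_t)$, and fix $T>0$. Vectors and matrices carry the Euclidean norm. We write $\mathcal M^2$ for the progressive processes with $E\int_0^T|\cdot|^2dt<\infty$, and $\mathcal S^2$ for the continuous adapted processes with $E\sup_{t\le T}|\cdot|^2<\infty$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

Let $\mu,\nu$ be finite nonnegative Borel measures on $[0,\infty)$, and put
\[
F(t)=\nu([0,t]),\qquad (\nu*x)(t)=\int_{[0,t]}x(t-\theta)\nu(d\theta).
\]
Denote by $\mathcal L$ the space of progressive pairs $(Y,Z)$ with values in $\R^d\times\R^{d\times n}$, extended by zero after $T$, such that $E\int_0^T(|Y|+F|Z|)dt<\infty$. This condition makes the anticipated terms integrable, because
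\begin{equation}\label{fubini}
\int_0^T\!\!\int|Z(t+\theta)|\nu(d\theta)dt=\int_0^TF(t)|Z(t)|dt.
\end{equation}
We consider the ABSDE
\begin{equation}\label{absde}
Y(t)=\xi+\int_t^Tf(u,Y,Z)du-\int_t^TZ(u)dW(u),\qquad t\in[0,T],
\end{equation}
where $\xi$ is $\mathcal F_T$-measurable and $f$ maps $\mathcal L$ to $\R^d$-valued progressive processes. We assume:

\medskip
\textbf{(H2.1)} For all $(Y,Z),(Y',Z')\in\mathcal L$, a.e., a.s.,
\[
|f(t,Y,Z)-f(t,Y',Z')|\le\Et\Big[\int|Y-Y'|(t+\theta)\mu(d\theta)+\int|Z-Z'|(t+\theta)\nu(d\theta)\Big].
\]

Write $f^0=f(\cdot,0,0)$. A \emph{solution} is a pair $(Y,Z)\in\mathcal L$ satisfying \eqref{absde}, with $Y$ continuous and of class (D), and $\int_0^T|Z|^2dt<\infty$ a.s.

\begin{remark}\label{embed}
Fix a control in \eqref{system}, and regard the prescribed paths on $(T,\infty)$ as part of the generator. Suppose that $\alpha$ has finite total variation and that $|\phi(t,t+\theta)|\le\bar\phi(\theta)$ for a bounded Borel function $\bar\phi$. If $f$ is Lipschitz in the state variables, with constants $L_0$ in $z$ and $L_1$ in $z_a$, then (H2.1) holds with
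\[
\nu(d\theta)=L_0\,\delta_0(d\theta)+L_1\bar\phi(\theta)\,|\alpha|(d\theta).
\]
\end{remark}

By Jensen's inequality and Fubini's theorem, (H2.1) implies the integrated Lipschitz condition of \cite{CY}. We therefore have the following known result; see \cite[Lemma 3.5 and Theorem 4.1]{CY}.

\begin{theorem}\label{L2}
Suppose (H2.1) holds, $\xi\in L^2$ and $f^0\in\mathcal M^2$. Then \eqref{absde} has a unique solution in $\mathcal S^2\times\mathcal M^2$, and its norm is at most $C(\|\xi\|_{L^2}+\|f^0\|_{\mathcal M^2})$ with $C=C(T,\mu,\nu)$.
\end{theorem}

A \emph{weight} is a nondecreasing function $w:[0,\infty)\to[1,\infty)$. For a random variable $\zeta$, let $\zeta^\downarrow$ be the nonincreasing rearrangement of $|\zeta|$ on $(0,1)$. Define
\[
L_w=\Big\{\zeta:\ E\big[|\zeta|\,w\big(\sqrt{2\log^+|\zeta|}\big)\big]<\infty\Big\},\qquad
\|\zeta\|_w=\int_0^1\zeta^\downarrow(u)\,w\big(\sqrt{2\log(1/u)}\big)du.
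\]
For the weights in the next lemma, $\|\cdot\|_w$ is a Lorentz norm. In particular, conditional expectations do not increase it.

\begin{lemma}\label{norm}
Suppose $w(r+1)\le Aw(r)$ for all $r\ge0$. Then $L^2\subset L_w=\{\zeta:\|\zeta\|_w<\infty\}$. Moreover, if $M\ge0$ satisfies $P(M>Cw(r))\le e^{-r^2/2}$ for all $r\ge0$, then $E[M|\zeta|]\le C\|\zeta\|_w$.
\end{lemma}

\begin{proof}
We have $w(r)\le w(1)A^r$, which gives $L^2\subset L_w$. Let $\zeta\in L_w$, write $r=\sqrt{2\log(1/u)}$, and fix an integer $B>\log A$. The range $r<B$ contributes at most $w(B)E|\zeta|$ to $\|\zeta\|_w$. For $r\ge B$, distinguish whether or not $\zeta^\downarrow(u)\ge e^{(r-B)^2/2}$. This gives
\[
\zeta^\downarrow w(r)\le A^B\zeta^\downarrow w\big(\sqrt{2\log^+\zeta^\downarrow}\big)+w(1)A^re^{(r-B)^2/2}.
\]
Both terms are integrable, since $|du|=re^{-r^2/2}dr$. Conversely, $\zeta^\downarrow(u)\le E|\zeta|/u$ shows that $\sqrt{2\log^+\zeta^\downarrow}-r$ is bounded above, so $\|\zeta\|_w<\infty$ implies $\zeta\in L_w$. The last assertion follows from $M^\downarrow(u)\le Cw(r)$ and the Hardy--Littlewood inequality $E[M|\zeta|]\le\int_0^1M^\downarrow\zeta^\downarrow du$.
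\end{proof}

The next lemma replaces a signed or vector-valued process by a positive scalar one without increasing its volatility. The cancellation in its proof is the one behind the Az\'ema--Yor martingales \cite{AY}.

\begin{lemma}\label{scalar}
Let $dp=b\,dt+\sigma dW$ with $|p(0)|\le1$, and set
\[
p^*(t)=1\vee\sup_{u\le t}|p(u)|,\qquad S=\frac{|p|^2+(p^*)^2}{2p^*}.
\]
Then $\max(|p|,p^*/2)\le S\le p^*$, and
\[
dS=\Big(\frac{\langle p,b\rangle}{p^*}+\frac{|\sigma|^2}{2p^*}\Big)dt+\frac{\langle p,\sigma dW\rangle}{p^*}.
\]
\end{lemma}

\begin{proof}
The inequalities are immediate. It\^o's formula produces one more term, namely $\frac12(1-|p|^2/(p^*)^2)dp^*$. It vanishes because $p^*$ increases only where $|p|=p^*$.
\end{proof}

\section{Optimal Integrability Problem}\label{s3}

We first introduce the deterministic control problem. The lower bound is proved in Section \ref{s32} and the upper bound in Section \ref{s33}.

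\subsection{Formulation of Problem}

Call a weight $w$ \emph{sufficient} for $(\nu,T)$ if \eqref{absde} has a solution for every $d$, every $\mu$, every generator satisfying (H2.1), and all data with
\[
|\xi|+\int_0^T|f^0(t)|dt\in L_w.
\]
The problem is to find the sufficient weights.

For $0\le h\in L^1(0,T)$, let $x_h$ solve $x(t)=1+\int_0^th\,(\nu*x)du$. Define
\[
\Phi(r)=\sup_{h\ge0,\ \|h\|_{L^2}\le r}x_h(T),\qquad\Lambda=\log\Phi,\qquad\Phi^+(r)=\Phi\big(r+2\sqrt{\Lambda(r)}\big).
\]
Since $(\nu*x_h)(t)=F(t)+\int_0^tF(t-u)x_h'(u)du$, iteration gives, with $t_0=0$ and $d\ell=h\,dt$,
\begin{equation}\label{series}
x_h(T)=1+\sum_{k\ge1}\int_{0<t_1<\dots<t_k<T}\ \prod_{i=1}^kF(t_i-t_{i-1})\,d\ell(t_1)\cdots d\ell(t_k).
\end{equation}
We denote the right side by $\Sigma(F,\ell)$ for any continuous nondecreasing $\ell$ with $\ell(0)=0$. Iteration also gives a comparison principle: if $y$ is continuous and $y(t)\le c+\int_0^t(\nu*y)d\ell$ for all $t$, then $y(T)\le c\,\Sigma(F,\ell)$. The same holds with both inequalities reversed.

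We use this notation also for other nonnegative, nondecreasing, right-continuous kernels $G$. The measure $\nu$ is then replaced by $dG$, which has mass $G(0)$ at $0$. The gaps in \eqref{series} add up to at most $T$, so for $K\ge0$,
\begin{equation}\label{tilt}
G(t)\le e^{Kt}F(t)\text{ on }[0,T]\quad\Longrightarrow\quad\Sigma(G,\ell)\le e^{KT}\Sigma(F,\ell).
\end{equation}

The exact class will be obtained under either of the following conditions as $t\downarrow0$.

\medskip
\textbf{(H3.1)} $F(t)=O(\sqrt t)$.

\medskip
\textbf{(H3.2)} $F(t)=F_s(t)(1+O(t))$, where $F_s(t)=\gamma t^s/\Gamma(1+s)$, $\gamma>0$ and $0\le s\le1$.

\begin{lemma}\label{profile}
The function $\Lambda$ is nondecreasing and Lipschitz, and $\Lambda(r)/r$ is nonincreasing and at most $F(T)\sqrt T$. Consequently $\Phi$ and $\Phi^+$ satisfy the hypothesis of Lemma \ref{norm}, and
\begin{equation}\label{gap}
\Lambda(r)\le\log\Phi^+(r)\le\Lambda(r)+\frac{2\Lambda(r)^{3/2}}{r}\le\big(1+Cr^{-1/2}\big)\Lambda(r).
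\end{equation}
Under (H3.1), $\Phi^+\asymp\Phi$.
\end{lemma}

\begin{proof}
By \eqref{series}, $x_h(T)\le\exp(F(T)\|h\|_{L^1})$, so $\Lambda(r)\le F(T)\sqrt T\,r$. Let $c\ge1$. Since $x_h$ is nondecreasing,
\[
(x_h^c)'=ch\,x_h^{c-1}(\nu*x_h)\ge ch\,(\nu*x_h^c).
\]
By comparison $x_{ch}\le x_h^c$, and hence $\Lambda(cr)\le c\Lambda(r)$. It follows that $0\le\Lambda(r+a)-\Lambda(r)\le a\Lambda(r)/r$ for $a\ge0$. This proves the Lipschitz property and \eqref{gap}. Also $\sqrt{\Lambda(r+1)}-\sqrt{\Lambda(r)}$ is bounded, so $\Phi^+(r+1)\le A\Phi^+(r)$ for some $A$.

Under (H3.1), the arithmetic-geometric mean inequality bounds the product in \eqref{series} by $C^k(T/k)^{k/2}$. The $k$-th term is therefore at most $(C'r)^k/(k!)^{3/2}$. Since $\sum_k(y^k/k!)^{3/2}\le e^{3y/2}$, we get $\Lambda(r)\le C''r^{2/3}$. Thus $\Lambda^{3/2}/r$ is bounded.
\end{proof}

For the kernels in (H3.2), a constant control is optimal up to a bounded factor. This remains true under an $L^1$ constraint, which we shall need later.

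\begin{lemma}\label{fractional}
For $0\le s\le1$, $y>0$ and $\ell(T)\le y$,
\begin{equation}\label{L1}
\Sigma(F_s,\ell)\le4\exp\big((\gamma T^sy)^{1/(1+s)}\big).
\end{equation}
Under (H3.2),
\begin{equation}\label{explicit}
\Phi(r)\asymp\exp\big((\gamma T^{s+1/2}r)^{1/(1+s)}\big).
\end{equation}
\end{lemma}

\begin{proof}
For $s=0$ the series equals $e^{\gamma\ell(T)}$. The case $s=1$ follows by letting $s\uparrow1$. So let $0<s<1$, and assume by monotonicity that $\ell(T)=y$. Each term of \eqref{series} is weakly continuous in $d\ell$ and at most $(F_s(T)y)^k/k!$. We may therefore take $d\ell=h\,dt$ with $h\ge0$ smooth and equal to $y/T$ near $0$.

Put $\lambda=(\gamma y/T)^{1/(1+s)}$ and $h=y/T$ on $(-\infty,0]$. Let $x$ solve
\[
x'=ha,\qquad a(t)=\frac{\gamma}{\Gamma(s)}\int_0^\infty\theta^{s-1}x(t-\theta)d\theta,\qquad x(t)=e^{\lambda t}\ \text{ for }t\le0.
\]
The equation holds on all of $(-\infty,T]$, with $a(t)=\gamma\lambda^{-s}e^{\lambda t}$ for $t\le0$. Hence $x$ and $a$ are smooth and nondecreasing. By comparison, $x(T)\ge\Sigma(F_s,\ell)$.

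Let $\Pi(d\theta)=\frac{s(1+s)}{\Gamma(1-s)}\theta^{-2-s}d\theta$ on $(0,\infty)$. Two integrations by parts and the semigroup law for fractional integrals give
\begin{equation}\label{marchaud}
\int\big(a(t-\theta)-a(t)+\theta a'(t)\big)\Pi(d\theta)=\frac1{\Gamma(1-s)}\int_0^\infty\theta^{-s}a''(t-\theta)d\theta=\gamma x'(t).
\end{equation}
In the same way $\int(e^{-\lambda\theta}-1+\lambda\theta)\Pi(d\theta)=\lambda^{1+s}$. Differentiating this identity in $\lambda$ yields
\[
\int\theta(1-e^{-\lambda\theta})\Pi(d\theta)=(1+s)\lambda^s,\qquad\int\theta^2e^{-\lambda\theta}\Pi(d\theta)=s(1+s)\lambda^{s-1}.
\]
Write $a(t)=\gamma\lambda^{-s}e^{\lambda t+g(t)}$, so that $g=0$ on $(-\infty,0]$. Divide \eqref{marchaud} by $a(t)$ and use $e^z\ge1+z$:
\[
\gamma h(t)\ge\lambda^{1+s}+\int\Big(\theta g'(t)-e^{-\lambda\theta}\big(g(t)-g(t-\theta)\big)\Big)\Pi(d\theta).
\]
As $a$ is nondecreasing,
\[
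\int_0^t\big(g(u)-g(u-\theta)\big)du=\int_{t-\theta}^tg(u)du\le\theta g(t)+\frac{\lambda\theta^2}2.
\]
Integration over $[0,t]$ therefore gives $\gamma\ell(t)\ge\lambda^{1+s}t+(1+s)\lambda^s(g(t)-s/2)$. Thus
\[
a(t)\le\gamma\lambda^{-s}\exp\Big(\frac s2+\frac{s\lambda T}{1+s}+\frac{\gamma\ell(t)}{(1+s)\lambda^s}\Big).
\]
Since $\gamma y=\lambda^{1+s}T$, we obtain $x(T)=1+\int_0^Ta\,d\ell\le(1+s)e^{s/2}e^{\lambda T}$. This proves \eqref{L1}.

Under (H3.2), $e^{-Kt}F_s\le F\le e^{Kt}F_s$ on $[0,T]$ for some $K$. By \eqref{tilt}, it suffices to prove \eqref{explicit} for $F_s$. The upper bound is \eqref{L1} with $y=\sqrt T\,r$. For $h\equiv r/\sqrt T$, the series is the Mittag-Leffler sum $\sum_{k\ge0}(\lambda T)^{k(1+s)}/\Gamma(1+k(1+s))$. It is asymptotic to $e^{\lambda T}/(1+s)$, which gives the lower bound.
\end{proof}

\subsection{Necessary Conditions.}\label{s32}

Consider the scalar adjoint equation
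\begin{equation}\label{pi}
d\pi(t)=(\nu*\pi)(t)\,dW^1(t),\qquad\pi(0)=1.
\end{equation}

\begin{lemma}\label{lower}
There is $c>0$ such that $P(\pi(T)\ge c\Phi(r))\ge e^{-r^2/2}$ for all large $r$.
\end{lemma}

\begin{proof}
Given $\rho>0$, choose $h\ge0$ with $\|h\|_{L^2}\le\rho$ and $x_h(T)\ge\Phi(\rho)/2$, and write $x=x_h$. Let $Q$ be the Girsanov measure under which $B=W^1-\int_0^\cdot h\,dt$ is a Brownian motion. Let $x^{(u)}$ solve the equation of $x$ on $[u,T]$, with $x^{(u)}(u)=1$ and $x^{(u)}=0$ before $u$. By comparison, $x(u)x^{(u)}(t)\le x(t)$. Variation of constants gives
\[
\pi(t)=x(t)+\int_0^tx^{(u)}(t)\,(\nu*\pi)(u)\,dB(u).
\]
Hence $E_Q\pi(T)=x(T)$. Moreover, $k(t)=\sup_{u\le t}E_Q[\pi(u)^2]/x(u)^2$ is finite and satisfies $k(t)\le1+F(T)^2\int_0^tk\,du$. Gronwall's inequality and the Cauchy--Schwarz inequality now give
\[
Q\big(\pi(T)\ge x(T)/2\big)\ge c_0:=\tfrac14e^{-F(T)^2T}.
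\]
By Chebyshev's inequality, $Q(\int_0^Th\,dB>C_0\rho)\le c_0/2$ for $C_0=\sqrt{2/c_0}$. Since $dP/dQ=\exp(-\int_0^Th\,dB-\frac12\|h\|^2_{L^2})$,
\[
P\big(\pi(T)\ge\Phi(\rho)/4\big)\ge\tfrac{c_0}2e^{-C_0\rho-\rho^2/2}\ge e^{-(\rho+C_1)^2/2},
\]
with $C_1$ independent of $\rho$. Take $\rho=r-C_1$ and use the Lipschitz property of $\Lambda$.
\end{proof}

\begin{theorem}\label{necessary}
(Necessary condition on the weight) Let $\nu$ be any finite measure, and let $w$ be a weight with $\liminf_{r\to\infty}w(r)/\Phi(r)=0$. Then there is a scalar $\xi\ge0$ in $L_w$ with the following properties.
\begin{itemize}
\item[(i)] Equation \eqref{absde} with $f(t,Y,Z)=\Et\int|Z(t+\theta)|\nu(d\theta)$ has no solution.
\item[(ii)] For the linear generator $f(t,Y,Z)=\Et\int Z^1(t+\theta)\nu(d\theta)$, the square-integrable solutions with terminal values $\xi\wedge k$ satisfy $Y^k(0)\to+\infty$ as $k\to\infty$.
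\end{itemize}
\end{theorem}

\begin{proof}
Choose large $r_j$ with $w(r_j)\le2^{-j}\Phi(r_j)$ and $r_{j+1}^2\ge r_j^2+4$. Since $\mathcal F_T$ has no atoms, Lemma \ref{lower} provides $\mathcal F_T$-measurable events $B_j\subset\{\pi(T)\ge c\Phi(r_j)\}$ with $P(B_j)=e^{-r_j^2/2}$. The sets $A_j=B_j\setminus\bigcup_{i>j}B_i$ are disjoint, and $P(A_j)\ge P(B_j)/2$. Define
\[
\xi=\sum_j\frac{e^{r_j^2/2}}{\Phi(r_j)}\mathbf 1_{A_j}.
\]
On $A_j$ we have $\sqrt{2\log^+\xi}\le r_j$. Hence
\[
E\big[\xi\,w\big(\sqrt{2\log^+\xi}\big)\big]\le\sum_j2^{-j}<\infty,\qquad\xi\pi(T)\ge0,\qquad E[\xi\pi(T)]=\infty.
\]
For (ii), It\^o's formula for $\pi Y^k$ and Fubini's theorem give $Y^k(0)=E[(\xi\wedge k)\pi(T)]$, which tends to $+\infty$.

For (i), apply Lemma \ref{scalar} to $\pi$. The resulting process has $S(0)=1$ and drift $\beta S$ with $0\le\beta\le F(T)^2$. Its volatility is at most $\nu*|\pi|\le\nu*S$ in modulus. Set $q=S\exp(-\int_0^\cdot\beta\,dt)$. The discount factor is nonincreasing, so
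\[
q>0,\qquad dq=\sigma\,dW^1,\qquad|\sigma|\le\nu*q,\qquad q(T)\ge e^{-F(T)^2T}|\pi(T)|.
\]
Let $q_k$ be $q$ stopped at level $k\ge2$. Its volatility satisfies $|\sigma_k|\le\nu*q_k\le kF$.

Suppose that $(Y,Z)$ is a solution, and write $f(t)=f(t,Y,Z)$. The process $q_kY+\int_0^\cdot(q_kf-\sigma_kZ^1)dt$ is a local martingale of class (D), hence a martingale. By Fubini's theorem,
\[
E\int_0^Tq_kf\,dt=E\int_0^T(\nu*q_k)|Z|\,dt\ge E\int_0^T\sigma_kZ^1dt.
\]
Thus $E[q_k(T)\xi]\le Y(0)<\infty$ for all $k$. By Fatou's lemma, this contradicts $E[\xi\pi(T)]=\infty$.
\end{proof}

\subsection{Sufficient Conditions.}\label{s33}

We now bound the tails of all adjoint processes at once.

\begin{lemma}\label{upper}
Let $dp=b\,dt+\sigma dW$ be an $\R^d$-valued It\^o process with
\[
|p(0)|\le1,\qquad|b|\le K_0\,p^*,\qquad|\sigma|\le\nu*(1+p^*).
\]
There is $C=C(\nu,T,K_0)$ such that
\begin{equation}\label{tail}
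P\big(p^*(T)>C\Phi^+(r)\big)\le e^{-r^2/2},\qquad r\ge0.
\end{equation}
Under (H3.1) or (H3.2), the same holds with $\Phi$ in place of $\Phi^+$.
\end{lemma}

\begin{proof}
By enlarging $C$, it is enough to consider large $r$.

\emph{Step 1: reduction to a scalar local martingale.} Take $S$ from Lemma \ref{scalar}, and put $\bar S=(1+S)/2$ and $m=(1+p^*)/2$. Then $m(t)=1\vee\sup_{u\le t}\bar S(u)$ and $d\bar S=\bar b\,dt+\bar\sigma dW$, where
\[
|\bar b|\le Km,\qquad|\bar\sigma|\le\nu*m,\qquad K=K_0+F(T)^2.
\]
Set $X=1+\int_0^\cdot\bar\sigma dW$ and $M(t)=\sup_{u\le t}X(u)$. We have $m(t)\le M(t)+K\int_0^tm\,du$. Gronwall's inequality gives
\[
m(t)\le e^{Kt}+\int_0^te^{K(t-u)}dM(u)\le e^{KT}M(t).
\]
Consequently, for every kernel $G$ with $G(t)\ge e^{Kt}F(t)$,
\begin{equation}\label{reduced}
|\bar\sigma(t)|\le G(t)+\int_0^tG(t-u)dM(u)=(dG*M)(t).
\end{equation}
Also $X\ge\bar S-\int_0^\cdot\bar b\,dt\ge-\kappa M$, where $\kappa=KTe^{KT}$. Since $p^*\le2e^{KT}M$, it remains to estimate $M(T)$.

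\emph{Step 2: a controlled barrier.} Take $G(t)=e^{Kt}F(t)$, and put
\[
C_0=KT+\log(2+2\kappa),\qquad\rho=r+2\sqrt{\Lambda(r)+C_0},\qquad L=\Lambda(\rho)+C_0.
\]
For large $r$ we have $\rho\le2r$, so $\Lambda(\rho)\le2\Lambda(r)$. Hence $\rho-\sqrt{2L}\ge r$, and $c:=\rho/\sqrt{2L}>1$.

We drive the deterministic system by a feedback control that keeps it above $X$:
\[
x'=ha,\qquad x(0)=2,\qquad a=dG*x,\qquad h=\frac{ca}{D},\qquad D=x-X.
\]
Pathwise, this functional equation is locally Lipschitz while $D>0$. It has a unique maximal solution, which is adapted and nondecreasing. On its interval of existence $x\ge M$, and so $|\bar\sigma|\le a$ by \eqref{reduced}.

Let $\tau$ be the minimum of $T$, the lifetime of $x$, and the first time at which $\int_0^th^2du=\rho^2$. Before $\tau$, \eqref{tilt} gives
\[
x\le2e^{KT}\Phi(\rho),\qquad\log D\le\log((1+\kappa)x)\le L.
\]
The local martingale $N=\int_0^{\cdot\wedge\tau}D^{-1}\bar\sigma dW$ has quadratic variation at most $\rho^2/c^2$. Since $D(0)=1$, It\^o's formula gives
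\begin{equation}\label{logD}
\log D(t)\ge\frac{c-1/2}{c^2}\int_0^th^2du-N(t),\qquad t<\tau.
\end{equation}
The paths of $N$ are bounded, so $D$ stays away from $0$ before $\tau$. As $x$ is bounded as well, the solution extends through $\tau$. Thus either $\tau=T$ or $\int_0^\tau h^2du=\rho^2$.

On the event $\{M(T)>2e^{KT}\Phi(\rho)\}$ the first alternative is impossible. There \eqref{logD} gives
\[
N(\tau)\ge\frac{(c-1/2)\rho^2}{c^2}-L=\frac\rho c\big(\rho-\sqrt{2L}\big)\ge\frac\rho c\,r.
\]
By the exponential martingale inequality, this has probability at most $e^{-r^2/2}$. Lemma \ref{profile} gives $\Phi(\rho)\le C\Phi^+(r)$, which proves \eqref{tail}. The assertion under (H3.1) follows from the same lemma.

\emph{Step 3: the case (H3.2).} Now take $G(t)=e^{K't}F_s(t)$, with $K'$ so large that \eqref{reduced} holds. For $r\ge3$, put
\[
\varepsilon=\frac1r,\qquad y=\sqrt T\,(r+1)(1+\varepsilon),\qquad k=\frac{r+1}{\sqrt T},
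\]
and define the continuous processes
\[
a=\frac1y+dG*M,\qquad\ell=\int_0^\cdot\frac{dM}a,\qquad R=\frac{M-X}a,\qquad V=\int_0^\cdot\mathbf 1_{\{R>0\}}\frac{da}a.
\]
The process $a$ is nondecreasing. As long as $\ell(t)\le y$, we have $M(t)\le2+\int_0^t(dG*M)d\ell$. By comparison, \eqref{tilt} and \eqref{L1},
\begin{equation}\label{Mbound}
M(t)\le8e^{K'T}\exp\big((\gamma T^sy)^{1/(1+s)}\big)\qquad\text{while }\ell(t)\le y.
\end{equation}
Since $y\le\sqrt T(r+3)$, the right side is at most $C\Phi(r)$ by \eqref{explicit}. It remains to show that $P(\ell(T)\ge y)\le e^{-r^2/2}$.

We have $dR=d\ell-a^{-1}\bar\sigma dW-R\,da/a$. Consider
\[
U=\big(e^{-kR}+\varepsilon\big)\exp\Big(\frac{k\ell}{1+\varepsilon}-\frac{k^2t}2-V\log r\Big).
\]
In It\^o's formula for $U$, the $d\ell$ terms cancel because $\ell$ increases only where $R=0$. The sum of the $dt$ terms is nonpositive because $|\bar\sigma|\le a$. The sum of the $da$ terms is nonpositive because
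\[
ze^{-z}\le(e^{-z}+\varepsilon)\log r,\qquad z\ge0.
\]
This inequality is clear for $z\le\log r$. For $z\ge\log r>1$ it follows from the monotonicity of $ze^{-z}$. Hence $U$ is a positive supermartingale with $U(0)=1+\varepsilon$.

While $\ell\le y$, the process $V$ has a deterministic bound $V_r$. If $s>0$, then $V\le\log(a/a(0))\le\log(ya)$, so \eqref{Mbound} allows $V_r=O(r^{1/(1+s)})$. If $s=0$, then $da\le\gamma\,dM+K'a\,dt$, and $dM$ does not charge $\{R>0\}$, so we may take $V_r=K'T$. In both cases $V_r\log r=o(r)$. Stopping $U$ when $\ell$ reaches $y$ gives
\[
P(\ell(T)\ge y)\le(r+1)\exp\Big(-\frac{(r+1)^2}2+V_r\log r\Big)\le e^{-r^2/2}
\]
for large $r$.
\end{proof}

We can now prove the existence theorem. In its statement, $g$ and $g_k$ are progressive processes that do not depend on $(Y,Z)$.

\begin{theorem}\label{sufficient}
(Sufficient condition on the weight) Suppose (H2.1) holds. Let $w=\Phi^+$, or let $w=\Phi$ if (H3.1) or (H3.2) holds. Assume that $|\xi|+\int_0^T|f^0|dt\in L_w$. Then \eqref{absde} has exactly one solution $(Y,Z)$ with the following property: whenever
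\begin{equation}\label{approx}
\xi_k\in L^2,\qquad f^0+g_k\in\mathcal M^2,\qquad\Big\||\xi_k-\xi|+\int_0^T|g_k|dt\Big\|_w\to0,
\end{equation}
the square-integrable solutions for $(\xi_k,f+g_k)$ satisfy
\[
\sup_{t\le T}|Y^k(t)-Y(t)|+\int_0^T|Z^k-Z|^2dt\to0\quad\text{in probability}.
\]
We call it the \emph{stable solution}. If $(Y',Z')$ is the stable solution for data $(\xi',f+g)$ in the same class, then
\begin{equation}\label{stability}
\sup_\tau E|Y(\tau)-Y'(\tau)|+E\int_0^TF|Z-Z'|dt\le C\Big\||\xi-\xi'|+\int_0^T|g|dt\Big\|_w.
\end{equation}
Here $\tau$ ranges over the stopping times bounded by $T$, and $C=C(T,\mu,\nu)$.
\end{theorem}

\begin{proof}
We first prove \eqref{stability} for square-integrable data. Let $(\bar Y,\bar Z)=(Y'-Y,Z'-Z)$. By (H2.1),
\[
-d\bar Y=(eB+g)dt-\bar ZdW,\qquad B(t)=\Et\Big[\int|\bar Y(t+\theta)|\mu(d\theta)+\int|\bar Z(t+\theta)|\nu(d\theta)\Big],
\]
where $e$ is an $\R^d$-valued progressive process with $|e|\le1$. With the convention $0/0=0$, let $p$ solve the delayed equation
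\[
dp=\frac{\bar Y}{|\bar Y|}\big(1+\mu*\langle p,e\rangle\big)dt+\frac{\bar Z}{|\bar Z|}\big(F+\nu*\langle p,e\rangle\big)dW,\qquad p(0)=0.
\]
It is affine with bounded coefficients, so it has a unique solution in $\mathcal S^2$. By Fubini's theorem,
\[
E\int_0^T\langle p,e\rangle B\,dt=E\int_0^T\Big(|\bar Y|\,(\mu*\langle p,e\rangle)+|\bar Z|\,(\nu*\langle p,e\rangle)\Big)dt.
\]
It\^o's formula for $\langle p,\bar Y\rangle$ therefore gives
\[
E\int_0^T\big(|\bar Y|+F|\bar Z|\big)dt=E\Big[\langle p(T),\xi'-\xi\rangle+\int_0^T\langle p,g\rangle dt\Big]\le E\Big[p^*(T)\Big(|\xi'-\xi|+\int_0^T|g|dt\Big)\Big].
\]
Lemma \ref{upper} applies to $p$ with $K_0=1+\mu([0,T])$. By Lemma \ref{norm}, the last expectation is bounded by the right side of \eqref{stability}. By \eqref{fubini}, so is $E\int_0^TB\,dt$. Finally, $E|\bar Y(\tau)|\le E[|\xi'-\xi|+\int_0^T(B+|g|)dt]$, and \eqref{stability} follows.

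For general data, the choice $\xi_k=\xi\mathbf 1_{\{|\xi|\le k\}}$ and $g_k=-f^0\mathbf 1_{\{|f^0|>k\}}$ satisfies \eqref{approx}, by dominated convergence applied to the rearrangements. Take any sequence satisfying \eqref{approx}. By \eqref{stability}, $(Y^k,Z^k)$ is Cauchy in $\mathcal L$. By (H2.1) and \eqref{fubini}, $f(\cdot,Y^k,Z^k)+g_k$ converges in $L^1(dt\times dP)$ to some process $\psi$. Using martingale representation, define $(Y,Z)$ by
\[
Y(t)+\int_0^t\psi\,du=\Et\Big[\xi+\int_0^T\psi\,du\Big]=Y(0)+\int_0^tZdW.
\]
Then $Y$ is continuous and of class (D), and $\sup_\tau E|Y^k(\tau)-Y(\tau)|\to0$. By Doob's inequality, the martingale parts converge uniformly in probability. Hence so does $Y^k$, and $\int_0^T|Z^k-Z|^2dt\to0$ in probability.

It follows that $(Y,Z)$ is the limit in $\mathcal L$, so $\psi=f(\cdot,Y,Z)$ and $(Y,Z)$ is a solution. Interlacing two sequences shows that the limit does not depend on the sequence. Estimate \eqref{stability} passes to the limit.
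\end{proof}

Theorems \ref{necessary} and \ref{sufficient} combine as follows.

\begin{corollary}\label{main}
Let $\nu$ be a finite measure and $w$ a weight. Then
\[
\Phi^+=O(w)\quad\Longrightarrow\quad w\text{ is sufficient}\quad\Longrightarrow\quad\Phi=O(w),
\]
and $\log\Phi^+(r)=(1+O(r^{-1/2}))\log\Phi(r)$. Under (H3.1) or (H3.2), $w$ is sufficient if and only if $\Phi=O(w)$.
\end{corollary}

When the last equivalence holds, we call $L_\Phi$ the \emph{exact class}. It does not depend on $\mu$ or on the dimensions.

\begin{remark}\label{nonunique}
Some restriction on the solution is needed for uniqueness. Let $d=n=1$, $\xi=0$ and $f(t,Y,Z)=\Et\int_t^TZ(u)du$. Let $\mathcal E$ be the stochastic exponential of $\int_0^\cdot2(T-u)^{-2}dW(u)$. It is a martingale on $[0,T)$ and tends to $0$ at $T$. Put
\[
Y(t)=(T-t)^2\mathcal E(t)=\Et\int_t^T2(T-u)\mathcal E(u)du,\qquad Z(t)=2\mathcal E(t).
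\]
Then $f(t,Y,Z)=2(T-t)\mathcal E(t)$, so $(Y,Z)$ is a nonzero solution. The stable solution is $(0,0)$.
\end{remark}

\section{Applications}\label{s4}

We first compute the exact classes for moving-average and point-wise anticipation of $Z$. We then allow the generator to depend on the present value of $Z$ as well, and finally return to the control problem.

\subsection{Moving-Average Anticipation.}

Lemma \ref{fractional} and Corollary \ref{main} give the following result, which includes the critical constant.

\begin{proposition}\label{moving}
Under (H3.2), the exact class consists of the random variables $\zeta$ with
\[
E\Big[|\zeta|\exp\Big(\big(2\gamma^2T^{1+2s}\log^+|\zeta|\big)^{\frac1{2+2s}}\Big)\Big]<\infty.
\]
\end{proposition}

For example, let
\[
\nu(d\theta)=\gamma e^{-\lambda\theta}\mathbf 1_{[0,\delta]}(\theta)d\theta,\qquad\lambda\ge0,\quad\delta>0,
\]
where $\delta=\infty$ is allowed if $\lambda>0$. These are the exponential and uniform weights of \cite[Remark 2.1]{C}, here acting on $Z$. Condition (H3.2) holds with $s=1$, and the exact class is
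\[
L\exp\big((2\gamma^2T^3\log L)^{1/4}\big).
\]
It depends on neither the window $\delta$ nor the decay rate $\lambda$. The fractional densities $\gamma\theta^{s-1}/\Gamma(s)$ on a bounded window give every exponent between $1/4$ and $1/2$.

\begin{remark}
For $s=1$, Lemmas \ref{lower} and \ref{upper} show that the solution of \eqref{pi} satisfies
\[
\log P(\pi(T)>x)=-\frac{(\log x)^4}{2\gamma^2T^3}+O\big((\log x)^3\big),\qquad x\to\infty.
\]
For a uniform weight on $[0,T]$, the process $\int_0^\cdot\pi\,dt$ solves the zero-energy Schr\"odinger equation with a white-noise potential. The power $4$ corresponds to the growth $q^{4/3}$ of its generalized Lyapunov exponent, which is known in the physics literature; see \cite{FLRT}.
\end{remark}

\subsection{Point-wise Anticipation.}

\begin{proposition}\label{point}
Suppose $\nu\ne0$ and $\delta=\min\operatorname{supp}\nu>0$, and put $N=\lceil T/\delta\rceil-1$. Then the exact class is $L(\log L)^{N/2}$. In particular, $L^1$ data suffice for all generators if and only if $T\le\delta$, and $L\log L$ data suffice if and only if $T\le3\delta$.
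\end{proposition}

\begin{proof}
We have $F=0$ on $[0,\delta)$ and $F>0$ on $(\delta,\infty)$, so (H3.1) holds. The $k$-th term of \eqref{series} vanishes if $k\delta\ge T$. If $k\delta<T$, it is $O(r^k)$, and for $h\equiv r/\sqrt T$ it is a positive multiple of $r^k$. Hence $\Phi(r)\asymp(1+r)^N$, and Corollary \ref{main} applies.
\end{proof}

Thus a lag $\delta\ge T/3$ makes $L\log L$ sufficient, although this class is insufficient for $\nu=\gamma\delta_0$ by \cite{HT}. The proposition covers the state equation of the linear quadratic problem in \cite[Section 4.3]{C} when the coefficient of $Z(t)$ there is zero.

\subsection{Dependence on the Present Value of \texorpdfstring{$Z$}{Z}.}

If $\nu$ has an atom at $0$, anticipation does not change the critical constant of Hu and Tang. It can, however, destroy the endpoint result of Fan and Hu.

\begin{proposition}
Suppose $\nu(\{0\})=\gamma>0$, and let $c\ge0$. The weight $e^{cr}$ is sufficient if $c>\gamma\sqrt T$, and is not sufficient if $c<\gamma\sqrt T$. For $c=\gamma\sqrt T$, it is sufficient if and only if $\nu((0,t])=O(t)$ as $t\downarrow0$.
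\end{proposition}

\begin{proof}
For each $\varepsilon>0$ there is $K$ with $\gamma\le F(t)\le(\gamma+\varepsilon)e^{Kt}$ on $[0,T]$. By \eqref{tilt}, $\Lambda(r)/r\to\gamma\sqrt T$. Corollary \ref{main} then gives the first two assertions. If $\nu((0,t])=O(t)$, then (H3.2) holds with $s=0$, and the critical weight is sufficient.

For the converse, fix $0<t<T$, and take $r=\sqrt T/(\gamma t)$ and $h\equiv r/\sqrt T$. Let $t_1<t_2<\cdots$ be the points in $[0,T]$ of a Poisson process of rate $1/t$. Formula \eqref{series} reads
\[
x_h(T)=e^{\gamma\sqrt Tr}\,E\prod_i\frac{F(t_i-t_{i-1})}\gamma.
\]
Every factor is at least $1$. The expected number of indices with $t_i-t_{i-1}\ge t$ is $(T-t)/(et)$. By Jensen's inequality,
\[
\Lambda(r)-\gamma\sqrt T\,r\ge\frac{T-t}{et}\log\frac{F(t)}\gamma.
\]
If $(F(t)-\gamma)/t$ is unbounded as $t\downarrow0$, so is the right side, and Theorem \ref{necessary} applies.
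\end{proof}

\subsection{The Maximum Principle.}

Consider \eqref{system} with $\phi$ bounded and deterministic and $\alpha$ finite. Admissible controls belong to $\mathcal M^2$, take values in a convex set $U$, and have a fixed continuous, square-integrable, deterministic history. Write $\Theta=(Y,Y_a,Z,Z_a)$, and let
\[
J(v)=E\Big[\int_0^Tl(t,\Theta^v(t),v(t),v_d(t))dt+\chi(Y^v(0))\Big],\qquad H=l-\langle p,f\rangle.
\]
Take $L_0,L_1,\nu$ as in Remark \ref{embed} and $w$ as in Theorem \ref{sufficient}. We assume:

\medskip
\textbf{(H4.1)} The functions $f,l,\chi$ are continuously differentiable in the state and control variables, with bounded derivatives. The functions $f,l$ are progressive, and $f(\cdot,0),l(\cdot,0)\in\mathcal M^2$. The cost $l$ does not depend on $z$ if $L_0=0$, and does not depend on $z_a$ if $L_1=0$.

\medskip
\textbf{(H4.2)} The terminal paths are progressive, $\sup_{t\ge T}\|\xi(t)\|_w<\infty$, and $E\int_T^\infty|\eta|^2dt<\infty$.

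\begin{proposition}
Under (H4.1) and (H4.2), every admissible control has a stable solution $(Y^v,Z^v)$, and the corresponding cost is finite. Let $u$ be optimal, and let $p$ solve
\[
\left\{\begin{aligned}
dp(t)={}&-\Big(H^u_y(t)+\int\phi(t-\theta,t)H^u_{y_a}(t-\theta)\alpha(d\theta)\Big)dt\\
&-\Big(H^u_z(t)+\int\phi(t-\theta,t)H^u_{z_a}(t-\theta)\alpha(d\theta)\Big)dW(t),\\
p(0)={}&-\chi_y(Y^u(0)).
\end{aligned}\right.
\]
Here the derivatives of $H$ are evaluated along $(\Theta^u,u,u_d,p)$ and are set to zero outside $[0,T]$. Then, a.e., a.s., for all $v\in U$,
\begin{equation}\label{smp}
\Big\langle H^u_v(t)+\Et\int\phi(t,t+\theta)H^u_{v_d}(t+\theta)\alpha(d\theta),\ v-u(t)\Big\rangle\ge0.
\end{equation}
\end{proposition}

\begin{proof}
For each control, $|f^0(t)|$ is bounded by an $\mathcal M^2$ process plus a multiple of $\int_{\theta>T-t}\Et|\xi(t+\theta)|\,|\alpha|(d\theta)$. The time integral of this bound lies in $L_w$, because conditional expectations do not increase $\|\cdot\|_w$. So Theorem \ref{sufficient} applies. The cost is finite by (H4.1) and the definition of $\mathcal L$.

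Given $v$, the free terms for $u$ and $v$ differ by an element of $\mathcal M^2$. We may thus approximate both stable solutions with the same $\xi_k$ and $g_k$. By Theorem \ref{L2}, the differences of the approximations are bounded in $\mathcal S^2\times\mathcal M^2$ by $C\|v-u\|_{\mathcal M^2}$. By Fatou's lemma, $(Y^v-Y^u,Z^v-Z^u)$ is square integrable. It is therefore the square-integrable solution of \eqref{system} with zero terminal paths and generator
\[
\tilde f(t,\Theta,v,v_d)=f(t,\Theta^u(t)+\Theta,v,v_d)-f(t,\Theta^u(t),u(t),u_d(t)).
\]
Shift $l$ and $\chi$ in the same way. The shifted problem has square-integrable data, bounded continuous derivatives and cost $J(v)-J(u)$. Its derivatives along $u$ are the original ones. For such a problem, \eqref{smp} is the necessary condition of \cite[Theorem 3.6]{C}.
\end{proof}

\section{Conclusion.}

For Lipschitz anticipated backward systems, the square integrability of the data can be lowered to a threshold governed by a deterministic control problem with delay. Theorems \ref{necessary} and \ref{sufficient} locate the logarithm of the optimal weight asymptotically for every finite measure. They identify the exact class under (H3.1) or (H3.2). Point-wise and moving-average anticipation lead to different classes, and the necessary maximum principle holds in both under (H4.1) and (H4.2).

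Two questions remain open. First, we do not know whether $\Phi$ itself is sufficient for every finite measure; the possible loss is bounded by \eqref{gap}. Second, the stable solution is selected by approximation. In view of Remark \ref{nonunique}, it would be useful to characterize it by an explicit integrability condition on $(Y,Z)$, as is done in \cite{BHT,FH} without anticipation.

\begin{thebibliography}{99}

\bibitem{AY} J. Az\'ema and M. Yor, Une solution simple au probl\`eme de Skorokhod, \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Math. 721, Springer, 1979, 90--115.

\bibitem{B} C. Borell, Tail probabilities in Gauss space, \emph{Vector Space Measures and Applications I}, Lecture Notes in Math. 644, Springer, 1978, 73--82.

\bibitem{BDHPS} Ph. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica, $L^p$ solutions of backward stochastic differential equations, \emph{Stochastic Process. Appl.} 108 (2003), 109--129.

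\bibitem{BHT} R. Buckdahn, Y. Hu and S. Tang, Uniqueness of solution to scalar BSDEs with $L\exp(\mu\sqrt{2\log(1+L)})$-integrable terminal values, \emph{Electron. Commun. Probab.} 23 (2018), no. 59.

\bibitem{C} G. Cheng, Stochastic maximum principle for optimal control of anticipated backward stochastic systems with delays, arXiv preprint, December 2025.

\bibitem{C2} G. Cheng, Stochastic maximum principle for optimal control of infinitely delayed systems of functional type in infinite dimensions, arXiv:2605.24650, 2026.

\bibitem{CY} G. Cheng and S. Yang, Infinite anticipation backward stochastic differential equations, arXiv:2511.15548, 2025.

\bibitem{FH} S. Fan and Y. Hu, Existence and uniqueness of solution to scalar BSDEs with $L\exp(\mu\sqrt{2\log(1+L)})$-integrable terminal values: the critical case, \emph{Electron. Commun. Probab.} 24 (2019); arXiv:1904.02761.

\bibitem{FHT} S. Fan, Y. Hu and S. Tang, 1D nonlinear backward stochastic differential equations: a unified theory and applications, arXiv:2309.06233, 2023.

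\bibitem{FLRT} Y. V. Fyodorov, P. Le Doussal, A. Rosso and C. Texier, Exponential number of equilibria and depinning threshold for a directed polymer in a random potential, \emph{Ann. Physics} 397 (2018), 1--64.

\bibitem{HT} Y. Hu and S. Tang, Existence of solution to scalar BSDEs with $L\exp\sqrt{\frac2\lambda\log(1+L)}$-integrable terminal values, \emph{Electron. Commun. Probab.} 23 (2018), no. 27.

\bibitem{MZ} S.-E. A. Mohammed and T. Zhang, Large deviations for stochastic systems with memory, \emph{Discrete Contin. Dyn. Syst. Ser. B} 6 (2006), 881--893.

\bibitem{OSZ} B. {\O}ksendal, A. Sulem and T. Zhang, Optimal control of stochastic delay equations and time-advanced backward stochastic differential equations, \emph{Adv. in Appl. Probab.} 43 (2011), 572--596.

\bibitem{PY} S. Peng and Z. Yang, Anticipated backward stochastic differential equations, \emph{Ann. Probab.} 37 (2009), 877--902.

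\end{thebibliography}

\end{document}
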